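\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F_q}
\newcommand{\src}{\mathrm{src}}
\newcommand{\loc}{\mathrm{loc}}
\begin{document}
\sloppy
\title{The Price of Causality for Delay Optimal Secrecy in Multi-Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends a finite message to a destination through $n$ relays, with zero error and with perfect secrecy against any $z$ passive relays. The channels are block erasure channels whose states vary arbitrarily and are reported to all nodes. We ask by what factor the bandwidth of a causal code must be expanded so that, on every state sequence, it is as fast as the best code that knows the sequence in advance. When only the source generates keys, the worst case of this factor over all networks is exactly $\binom{n-1}{z}$. The lower bound holds for nonlinear codes on an acyclic point-to-point network, and a two-hop broadcast network attains it within a factor $n-1$. When every node may generate keys, the worst case is $\Theta(n^{z+1})$ for fixed $z$. On point-to-point networks, both answers persist if the states are reported one block late. With late reports on broadcast channels, expansion $O(n^2)\binom{n-1}{z}$ and keys at every node suffice to match a genie whose message is $(n+1)^2$ blocks longer.
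\end{abstract}

\section{Introduction}
When the channels of a network change unpredictably, the natural target for the delay of a message is the delay that would have been optimal in hindsight. Without secrecy, random linear network coding meets this target with high probability in every erasure network~\cite{hkm}. Basciftci and Koksal~\cite{bk} showed that it can also be met under perfect secrecy, in a network of two untrusted relays with noiseless links to the destination. Their result raises the question of whether knowledge of the future is ever needed for secret communication, and if so, how much it is worth.

We consider an arbitrary network of block erasure channels with $n$ relays, any $z$ of which may pool their observations. There is no direct channel between the source and the destination. As in~\cite{bk}, the states follow no statistical law, and there are three set-ups for the channel state information (CSI): 1) genie-aided, 2) zero-block delayed, and 3) one-block delayed. The \emph{price of causality} is the factor by which the blocks of a causal code must be lengthened for it to meet the genie-aided delay on every state sequence.

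The difficulty is that no formula for the genie-aided delay is available. Even in static networks, secure network coding with general wiretap sets is as hard as multiple-unicast network coding~\cite{hhlk}. We avoid computing this delay, and compare the ranks of a causal linear code directly with the entropies of an arbitrary genie-aided code. With $K=\binom{n-1}{z}$, we prove the following.
\begin{itemize}
\item If only the source generates keys, the price of causality with zero-block delayed CSI is at most $K$ in every network, and equals $K$ in an acyclic point-to-point network. The worst-case price is thus $1$ for two relays, $n-1$ for $n$ non-colluding relays, and $2^{n-O(\log n)}$ when half of the relays collude.
\item In the two-hop topology of~\cite{bk}, with $n\ge z+2$ relays and with erasures on both hops, the price is already at least $K/(n-1)$.
\item If all nodes generate keys, in both the causal and the genie-aided code, the worst-case price lies between $K$ and $8nK$. For fixed $z$ it is $\Theta(n^{z+1})$.
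\item On point-to-point networks the upper bounds hold with one-block delayed CSI. On general networks, expansion $10n^2K$ and keys at all nodes let a one-block delayed code match a genie whose message is $(n+1)^2$ blocks longer. Some such offset is necessary.
\end{itemize}

\emph{Related Work:}
Cai and Yeung~\cite{cy} introduced secure network coding with keys generated at the source. Cui, Ho and Kliewer~\cite{chk} studied restricted wiretap sets and keys at intermediate nodes. These works concern static networks. Secrecy capacities with state feedback are obtained in~\cite{czap,pcf} for independent and identically distributed erasures. For arbitrary state sequences, the closest results are~\cite{bk} and~\cite{hkm}. Compensating an online algorithm with a faster resource is a standard idea in scheduling~\cite{kp}.

In a static network, $z+1$ disjoint paths give secrecy against $z$ passive nodes, with one message-sized share on each path~\cite{ddwy}. Damg{\aa}rd \emph{et al.}~\cite{drty,drrty} treat dynamic networks that are sufficiently connected in \emph{every round}, and~\cite{drrty} achieves polynomial communication there. Our converse shows that exponential communication can be necessary when the only guarantee is that $z+1$ disjoint directed paths appear \emph{over time}.

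Our problem is also related to on-line and evolving secret sharing~\cite{ct,kny}. Mazor~\cite{mazor} derived an exponential lower bound for evolving schemes from the argument of Csirmaz~\cite{csirmaz}, using a special access structure with exponentially many later parties. Our two-hop bound adapts that argument, with blocks in place of the later parties. Our main converse is different. It rests on a splitting identity, uses only $O(n)$ link activations per state sequence, and is exact.

Our codes use several known ingredients: one additive share per coalition~\cite{isn}, the greedy choice of innovative packets~\cite{jaggi,ssm}, the publication of key differences as in key relay (see~\cite{ando}), and the use of missed packets as pads~\cite{bk,czap}.

\section{System Model and Problem Formulation}
The nodes are a source $s$, a destination $d$, and the relays $[n]=\{1,\dots,n\}$. A \emph{channel} $(u,L)$ consists of a transmitter $u$ and a set $L$ of other nodes that may hear it. If $u\in\{s,d\}$, we require $L\subseteq[n]$. A channel $(u,\{v\})$ is called a \emph{link} and is written $u\to v$. A \emph{network} $G$ is a finite list of channels, and it is \emph{point-to-point} if all of them are links. Cycles are allowed.

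The channels are used cyclically, one per block, and one pass through the list is a \emph{round}. Let $(u_t,L_t)$ be the channel of block $t$. Its \emph{state} is a set $S_t\subseteq L_t$. Node $u_t$ sends $X_t\in\{0,1\}^N$, the nodes in $S_t$ receive $X_t$, and the others receive nothing. The sequence $S=(S_t)_{t\ge1}$ is arbitrary, but does not depend on the transmitted values. The network of~\cite{bk} has the channels $(s,\{1,2\})$, $1\to d$ and $2\to d$, where the last two are never erased.

The message $W$ is uniform on $\{0,1\}^m$, $m\ge1$. Node $v$ has private randomness $R_v$, of which it uses a finite amount in each block. The message and the $R_v$ are mutually independent. In the \emph{source-key model}, $R_v$ is constant for $v\ne s$. In the \emph{local-key model} there is no such restriction.

The \emph{view} $V_v^t$ consists of $R_v$ and the blocks received by $v$ up to time $t$, together with $W$ if $v=s$. A set in a subscript denotes the collection over its members. A code specifies $X_t$ as a function of $V_{u_t}^{t-1}$ and the CSI. The CSI is common to all nodes, and at the start of block $t$ it is:
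\begin{enumerate}
\item the whole sequence $S$, in the genie-aided set-up;
\item $S_1,\dots,S_t$, in the zero-block delayed set-up;
\item $S_1,\dots,S_{t-1}$, in the one-block delayed set-up.
\end{enumerate}
Codes of the last two kinds are \emph{causal}.

Fix $1\le z\le n-1$ and put $K=\binom{n-1}{z}$. A \emph{coalition} is a set of $z$ relays. A code is \emph{secure on $S$} if $I(W;V_C^t)=0$ for every coalition $C$ and every $t$. Its \emph{delay on $S$} is the first $t$ with $H(W|V_d^t)=0$, or $\infty$ if there is none.

For an integer $k\ge1$, let $D_\src(k,S)$ be the least delay of a genie-aided source-key code that is secure on $S$ and has $m\ge kN$, where $N$ is arbitrary. Define $D_\loc(k,S)$ in the same way for local-key codes. Both are nondecreasing in $k$, and $D_\loc\le D_\src$.

\begin{definition}
For given $k$, the \emph{expansion} of a code is $kN/m$. The \emph{price of causality} $\rho_\src(G,k)$ is the infimum of the expansions of zero-block delayed source-key codes that, on every $S$, are secure and have delay at most $D_\src(k,S)$. The price $\rho_\loc(G,k)$ is defined likewise, with local-key codes and $D_\loc$.
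\end{definition}

The expansion is the ratio of $N$ to the block length $m/k$ that the genie is given for the same message. In these terms, Theorem~1 of~\cite{bk} shows that expansion $1$ suffices for the state sequences considered there.

We call block $t$ \emph{$C$-private} if $S_t\ne\emptyset$ and $(\{u_t\}\cup S_t)\cap C=\emptyset$. Any other block is either received by nobody or known to $C$. Throughout, $q$ is a power of $2$.

\section{The Price of Zero-Block Delayed CSI Set-up with Source Keys}
This section determines the worst-case price in the source-key model.

\begin{theorem}\label{main}
For every network $G$ with $n$ relays and every $k$,
\[
\rho_\src(G,k)\le K=\binom{n-1}{z}.
\]
There is an acyclic point-to-point network $G_1$ for which equality holds for every $k$. Moreover, suppose that a causal code on $G_1$, possibly with local keys, is secure on all sequences and has expansion below $K$. Then its delay is infinite on some $S$ with $D_\src(k,S)<\infty$.
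\end{theorem}

Since $K=1$ for $n=2$, source-key codes need no expansion in any two-relay network, even with lossy second-hop links or links between the relays. By the last assertion, a shortage of bandwidth on $G_1$ cannot be offset by tolerating a larger delay.

Algorithm~\ref{alg1} achieves the bound. It chooses its packets by the following standard fact.

\begin{lemma}\label{greedy}
Let $\Lambda,U_1,\dots,U_M$ be subspaces of a finite vector space over $\F$, with $M\le q$. For every $\ell\ge1$ there are $x_1,\dots,x_\ell\in\Lambda$ such that each space $U_i+\langle x_1,\dots,x_\ell\rangle$ contains $\Lambda$ or has dimension $\dim U_i+\ell$.
\end{lemma}
\begin{proof}
Choose the vectors one at a time, adding each to all the $U_i$. A current space that does not contain $\Lambda$ meets it in at most $|\Lambda|/q$ vectors, one of which is $0$. At most $q$ such intersections cannot cover $\Lambda$. Take the next vector outside all of them.
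\end{proof}

We say that these vectors are chosen \emph{from $\Lambda$ against} the $U_i$.

\begin{algorithm}[t]
\caption{Source-key strategy for the share $W_C$}\label{alg1}
\begin{algorithmic}[1]
\State $T_s\gets$ all linear forms on $\F^k$; $T_v\gets\{0\}$ for $v\ne s$
\For{each $C$-private block $t$}
\State Choose one form $g$ from $T_{u_t}$ against the spaces $T_Q=\sum_{v\in Q}T_v$, for all node sets $Q$
\State Node $u_t$ sends $g(W_C)$
\State $T_v\gets T_v+\langle g\rangle$ for every $v\in S_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The converse exploits the following dilemma. A relay that holds information meets a new relay. The newcomer may turn out to be its only route to the destination, in which case the information that was passed on is what counts. It may instead turn out to lie on another route, in which case the information that was withheld is what counts.

To \emph{activate} a link is to let it deliver its block in each of $k$ consecutive rounds, while all other channels are erased. Fix an initial list of activations and distinct relays $y_0,\dots,y_b$, where $b\ge z$. Assume that $y_1,\dots,y_b$ and $d$ take no part in the initial list. Fix also nodes $f_1,\dots,f_z$ outside $\{y_0,\dots,y_b,d\}$, not necessarily distinct. Let the network contain the links $y_i\to y_j$ for $i<j$, the links $f_i\to y_j$ for $j\ge1$, and all links $y_j\to d$.

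For a coalition $C=\{c_1,\dots,c_z\}\subseteq\{y_1,\dots,y_b\}$, the sequence $S^C$ continues the initial list as follows.
\begin{enumerate}
\item For $j=1,\dots,b$, activate $h\to y_j$, where $h$ is the last of $y_0,\dots,y_{j-1}$ outside $C$.
\item Activate each $f_i\to c_i$, and then each $c_i\to d$.
\item Activate $h\to d$, where $h$ is the last of $y_0,\dots,y_b$ outside $C$. Erase all later blocks.
\end{enumerate}
The relays $y_j\notin C$ form a path from $y_0$ to $d$ whose links are activated in order. We call it the \emph{spine}.

\begin{lemma}\label{split}
Let $\Omega=(W,V_{f_1},\dots,V_{f_z})$ and $V_{y_0}$ be taken at the end of the initial list. If a causal local-key code is secure and has finite delay on every $S^C$, then
\[
I(\Omega;V_{y_0})\ge\binom bz m .
\]
\end{lemma}
\begin{proof}
For $0\le j\le b$ and any $B\subseteq\{y_1,\dots,y_j\}$, perform the first $j$ activations of step 1 with $B$ in place of $C$. Let $h$ be the last of $y_0,\dots,y_j$ outside $B$. With the views at this time, define
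\[
\Phi_j(B)=I(\Omega;V_h|V_B).
\]

Let $j\ge1$ and $B\subseteq\{y_1,\dots,y_{j-1}\}$. The first $j$ activations are identical for $B$ and for $B\cup\{y_j\}$. Since the code is causal, the resulting views are identical too. Let $h\to y_j$ be the $j$th activation. It changes only the view of $y_j$, and
\begin{align}
\Phi_{j-1}(B)&\stackrel{(a)}{=}I(\Omega;V_h,V_{y_j}|V_B)\nonumber\\
&\stackrel{(b)}{=}I(\Omega;V_{y_j}|V_B)+I(\Omega;V_h|V_B,V_{y_j})\nonumber\\
&=\Phi_j(B)+\Phi_j(B\cup\{y_j\}).\label{pascal}
\end{align}
Here $(b)$ is the chain rule. For $(a)$, note that $V_{y_j}$ consists of a function of $V_h$ and of $R_{y_j}$. The latter is independent of $(\Omega,V_h,V_B)$, because nobody has yet heard $y_j$. Iterating \eqref{pascal} gives
\begin{equation}\label{sum}
I(\Omega;V_{y_0})=\sum_{B\subseteq\{y_1,\dots,y_b\}}\Phi_b(B).
\end{equation}

Now consider $S^C$. Let $h$ be the last relay of the spine, and take $V_h$ and $V_C$ at the end of step 1. Let $Z$ be what $C$ receives in step 2, which is a function of $\Omega$. Secrecy gives $H(W|V_C,Z)=m$. The final view of $d$ is a function of $(V_h,V_C,Z,R_d)$, and $R_d$ is independent of $(W,V_h,V_C,Z)$. Finite delay therefore gives $H(W|V_h,V_C,Z)=0$. Hence
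\begin{equation}\label{leaf}
m=I(W;V_h|V_C,Z)\le I(W,Z;V_h|V_C)\le\Phi_b(C).
\end{equation}
This applies to $\binom bz$ terms of \eqref{sum}, and the other terms are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Achievability.} Take $q\ge2^{n+2}$ and $W\in\F^k$. The source draws one share $W_C\in\F^k$ for each coalition, uniformly subject to $\sum_CW_C=W$. The nodes run Algorithm~\ref{alg1} for all $C$ in parallel. The spaces $T_v$ depend only on the states so far, and node $v$ knows $g(W_C)$ for every $g\in T_v$.

If $S_t\neq\emptyset$, then $\{u_t\}\cup S_t$ contains a relay, so block $t$ is private for at most $K$ coalitions. Thus $K$ symbols per block suffice, and the expansion is $K$. The view of $C$ is a function of the shares other than $W_C$. These are jointly independent of $W$, so the code is secure.

To bound the delay, fix $C$ and a sequence $S$ with $D=D_\src(k,S)<\infty$. Take a genie-aided code that attains $D$. Denote its message, block length and views by $\tilde W$, $\tilde N$ and $\tilde V$. For a node set $Q$, put
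\[
r_t(Q)=\dim T_Q^t,\qquad \gamma_t(Q)=H(\tilde V_Q^t|\tilde V_C^t)/\tilde N,
\]
where $T_Q^t$ is the space $T_Q$ after block $t$. If block $t$ is $C$-private and $Q$ meets $S_t$, then
\begin{align*}
r_t(Q)&\ge\min\{r_{t-1}(Q)+1,\ r_{t-1}(Q\cup\{u_t\})\},\\
\gamma_t(Q)&\le\min\{\gamma_{t-1}(Q)+1,\ \gamma_{t-1}(Q\cup\{u_t\})\}.
\end{align*}
The first line follows from Lemma~\ref{greedy}. The second holds because the genie's block has $\tilde N$ bits and is a function of $\tilde V_{u_t}^{t-1}$. In every other block, $Q$ receives nothing that $C$ does not know. Then $\gamma_t(Q)\le\gamma_{t-1}(Q)$, while $r_t(Q)=r_{t-1}(Q)$.

Initially $r_0(Q)=k$ if $s\in Q$. If $s\notin Q$, then $\gamma_0(Q)=0$, since only the source has randomness. Induction on $t$ now gives
\[
r_t(Q)\ge\min\{k,\gamma_t(Q)\}\quad\text{for all }Q,t.
\]
The genie-aided code is secure and decodes at time $D$, so $\gamma_D(\{d\})\ge H(\tilde W|\tilde V_C^D)/\tilde N\ge k$. Thus $d$ knows $W_C$ at time $D$. This holds for all $C$, so $d$ knows $W$.

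\emph{Converse.} Let $G_1$ have the links $s\to i$ and $i\to d$ for $i\in[n]$, and $i\to j$ for $1\le i<j\le n$. In Lemma~\ref{split}, take the initial list to be $s\to1$, take $(y_0,\dots,y_b)=(1,\dots,n)$, and let $f_1=\dots=f_z=s$.

Each $S^C$ contains $z+1$ paths with disjoint sets of relays: the paths $s\to c_i\to d$, and the link $s\to1$ followed by the spine. Each path carries $k$ blocks. A genie splits $W$ into $z+1$ additive shares, sends one on each path, and sends constants elsewhere. Every coalition misses a share, so $D_\src(k,S^C)<\infty$.

If a secure causal code has finite delay on all $S^C$, Lemma~\ref{split} gives $I(\Omega;V_1)\ge Km$. On the other hand, $V_1$ consists of $kN$ received bits and of $R_1$, which is independent of $\Omega$. Hence $kN\ge Km$.
\end{proof}

\begin{remark}
The converse tolerates errors and leakage. If the error probability is at most $\epsilon$ and the leakage is at most $\delta$ bits on each $S^C$, Fano's inequality in \eqref{leaf} gives $kN\ge K((1-\epsilon)m-1-\delta)$.
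\end{remark}

\begin{remark}
Let the coalitions instead form a nonempty antichain $\mathcal C$ of nonempty proper subsets of $[n]$. The same proof gives the worst-case price $\max_{i\in[n]}|\{C\in\mathcal C:i\notin C\}|$. In the converse, label a maximizing relay as $1$ and use $|C|+1$ paths in $S^C$. A coalition that met all of them would strictly contain $C$.
\end{remark}

\section{On the Price of Causality in Two-Hop Network}
The network $G_1$ has long paths. With broadcast channels, two hops already force a large price. Let $G_2$ consist of the channel $(s,[n])$ and the links $i\to d$, all subject to erasure.

\begin{theorem}\label{twohop}
Let $z\le n-2$. For every $k$, both $\rho_\src(G_2,k)$ and $\rho_\loc(G_2,k)$ are at least $K/(n-1)$. If $k$ is a multiple of $k_0=z^z(z+1)^{n-2-z}$, both are at least
\[
\frac{z^z}{(z+1)^{z+1}}\,K>\frac{K}{e(z+1)}.
\]
\end{theorem}

For $z=1$ and such $k$, the price $\rho_\src(G_2,k)$ therefore lies between $(n-1)/4$ and $n-1$. The entropy chain in the proof is that of Csirmaz~\cite{csirmaz}.

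\begin{proof}
Let $\mathcal F$ be a list of subsets of $[n-1]$ with the following property. For every $i\in[n-1]$ and every coalition $C\not\ni i$, at least $k$ members of $\mathcal F$ contain $i$ and avoid $C$. We show that the price is at least $Kk/|\mathcal F|$.

Enumerate the $z$-subsets of $[n-1]$ as $C_1,\dots,C_K$. For $1\le j\le K$, define a sequence $S^{(j)}$ in three phases. The second hop is erased during the first two.
\begin{enumerate}
\item The source channel takes the states listed in $\mathcal F$.
\item For $i=1,\dots,j$, it takes the state $[n]\setminus C_i$ for $k$ rounds.
\item From then on, only the links from $C_j\cup\{n\}$ to $d$ are on.
\end{enumerate}

On $S^{(j)}$, a genie uses the blocks of phase 1 heard by $C_j$ and the last $k$ source blocks of phase 2. Say there are $M$ such blocks. All of them can be forwarded in phase 3. Coalition $C_j$ misses the last $k$. Any other coalition omits some relay of $C_j$, and so misses at least $k$ of those in phase 1.

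The genie applies coset coding~\cite{ow}. It takes a $k\times M$ Vandermonde matrix $\Gamma$ with any $k$ columns independent, and sends a uniform solution $x\in\F^M$ of $\Gamma x=W$. Any $M-k$ coordinates of $x$ are independent of $W$. Thus $D_\src(k,S^{(j)})<\infty$.

Consider a causal code that is secure and has finite delay on all $S^{(j)}$. Let $Y$ be the source blocks of phase 1, and $Y_j$ those heard by $C_j$. Let $Z_i$ be the source blocks of stage $i$ of phase 2, and $Z^j=(Z_1,\dots,Z_j)$. By causality, these variables are the same in all the sequences in which they occur. They are functions of $(W,R_s)$, so the randomness of the other nodes does not help in decoding. We obtain
\begin{gather*}
H(W|Y_j,Z^j)=0,\qquad H(W|Y_j,Z^{j-1})=m,\\
H(W|Z^K)=m.
\end{gather*}
The first equality is decodability on $S^{(j)}$. The second holds because $C_j$ hears $Z_i$ for $i<j$, and the third because relay $n$ hears every $Z_i$.

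In particular, $W$ is a function of $(Y,Z_1)$. For $j\ge2$, therefore,
\begin{align*}
I(Y;Z_j|Z^{j-1})&\ge I(Y;Z_j|Y_j,Z^{j-1})\\
&\ge I(W;Z_j|Y_j,Z^{j-1})=m.
\end{align*}
Also $H(Y|Z^K)\ge H(W|Z^K)=m$. Adding these gives $|\mathcal F|N\ge H(Y)\ge Km$, as claimed.

For the first bound, let $\mathcal F$ contain each singleton $k$ times. For the second, list $\varphi^{-1}(0)$ for every map $\varphi:[n-1]\to\{0,\dots,z\}$, and repeat the list $k/k_0$ times. At least $k_0$ maps vanish at $i$ and nowhere on $C\cap[n-1]$, so the required property holds. Finally, $k/|\mathcal F|=z^z/(z+1)^{z+1}$.
\end{proof}

\section{The Price of Zero-Block Delayed CSI Set-up with Local Keys}
Local keys make the genie stronger, because a key sent from $v$ to $u$ can protect information that travels from $u$ by another route. We show that the price remains within a factor $8n$ of $K$, and that a factor of order $n$ does appear when $z$ is fixed.

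\begin{theorem}\label{local}
For every network $G$ with $n$ relays and every $k$,
\[
\rho_\loc(G,k)\le 8nK .
\]
For every integer $1\le a\le n-2z$, there is an acyclic point-to-point network $G_3$ with $n$ relays such that, for every $k$,
\[
\rho_\loc(G_3,k)\ge a\binom{n-z-a}{z}.
\]
Thus $\sup_G\rho_\loc(G,k)=\Theta(n^{z+1})$ for fixed $z$ as $n\to\infty$.
\end{theorem}

For all $z$, Theorem~\ref{main} also gives $\rho_\loc(G_1,k)\ge K$.

We first need a bound on genie-aided local-key codes. Fix $S$ and $C$, and partition the nodes outside $C$ into two \emph{sides} $\mathcal A\ni s$ and $\mathcal B\ni d$. Node $v$ has a \emph{crossing reception} in block $t$ if the block is $C$-private, $v\in S_t$, and $u_t$ and $v$ are on different sides.

A \emph{cut} of horizon $D$ consists of node sets $Q_0\supseteq\dots\supseteq Q_D=\{d\}$ and a set of blocks $E\subseteq[D]$, subject to the following condition. Whenever $t\in[D]\setminus E$ and $Q_t$ meets $S_t$, we have $u_t\in Q_{t-1}$, and no node of $Q_t$ has a crossing reception in block $t$.

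\begin{lemma}\label{cut}
For any such cut, a local-key code that is secure on $S$ and has delay at most $D$ satisfies $m\le2N|E|$.
\end{lemma}
\begin{proof}
Let $J$ be the set of blocks $t\in[D]\setminus E$ that are not $C$-private and in which $Q_t$ meets $S_t$. Put $U=(W,R_{\mathcal A})$, $U'=R_{\mathcal B}$, and
\[
\Pi_t=\bigl(R_C,\ (X_\tau:\tau\le t,\ \tau\in E\cup J)\bigr).
\]
We claim that, for $v\in Q_t$, the view $V_v^t$ is a function of $(U,\Pi_t)$ if $v\in\mathcal A$, of $(U',\Pi_t)$ if $v\in\mathcal B$, and of $\Pi_t$ if $v\in C$. This is clear for $t=0$. For the induction step, note that $v\in Q_{t-1}$. If $v$ receives $X_t$, then either $t\in E\cup J$, or $X_t$ comes from a node of $Q_{t-1}$ on the side of $v$. The claim follows.

For $t\in J$ we have $u_t\in Q_{t-1}$, so $X_t$ is a function of $(U,\Pi_{t-1})$ or of $(U',\Pi_{t-1})$. As in secret key agreement~\cite{maurer,ac}, the chain rule then gives $I(U;U'|\Pi_t)\le I(U;U'|\Pi_{t-1})$. A block of $E$ raises this quantity by at most $N$, and its initial value is zero. Since $W$ is a function of $U$ and also of $(U',\Pi_D)$,
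\[
H(W|\Pi_D)\le I(U;U'|\Pi_D)\le N|E|.
\]
The coalition knows all of $\Pi_D$ except possibly the blocks of $E$. Secrecy therefore gives $H(W|\Pi_D)\ge m-N|E|$.
\end{proof}

The causal code uses the same shares $W_C\in\F^k$ as before. Put $\eta=n-z+1$ and $\ell=2\eta$, and take $q\ge(n+1)2^{n+2}$.

Fix $C$, so that $\eta+1$ nodes lie outside $C$. Set $\sigma_s=W_C$, and let every other node $v\notin C$ draw a uniform $\sigma_v\in\F^k$, independently for each $C$. A \emph{token} is a linear form in $(\sigma_v)_{v\notin C}$ that is unchanged when the same vector is added to every $\sigma_v$. The tokens form a space of dimension $\eta k$. It has the subspaces
\[
\Delta_{uv}=\{g(\sigma_u-\sigma_v): g\text{ a linear form on }\F^k\}.
\]
Every node $v$, including those of $C$, keeps a space $T_v$ of tokens whose values it knows. Again $T_Q=\sum_{v\in Q}T_v$. Algorithm~\ref{alg2} creates tokens in private blocks and forwards them in all blocks.

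\begin{algorithm}[t]
\caption{Local-key strategy for the share $W_C$}\label{alg2}
\begin{algorithmic}[1]
\State $T_v\gets\{0\}$ for all nodes $v$
\For{each block $t$, with $u=u_t$}
\State Choose $\ell$ tokens from $T_u^{t-1}$ against all $T_Q^{t-1}$
\State Send their values; each $v\in S_t$ adds them to $T_v$
\If{block $t$ is $C$-private}
\State Choose $g_1,\dots,g_\ell$ from all forms on $\F^k$ against the spaces $\{g:g(\sigma_u-\sigma_v)\in T_Q^{t-1}\}$, for all $Q$ and all $v\notin C$
\State Send $g_1(\sigma_u),\dots,g_\ell(\sigma_u)$
\State Each $v\in S_t$ adds all $g_i(\sigma_u-\sigma_v)$ to $T_v$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{local}]
\emph{Achievability.} Run Algorithm~\ref{alg2} for all coalitions in parallel. The expansion is $2\ell\binom nz=4\eta nK/(n-z)\le8nK$.

In its own instance, $C$ sees only token values. These are functions of the differences $\sigma_v-\sigma_s$, which are independent of all the shares and of the keys of the other instances. The other instances do not involve $W_C$. Hence the code is secure.

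Say that $Q$ \emph{gains} in block $t$ if $\dim T_Q^t\ge\dim T_Q^{t-1}+\ell$. If $Q$ does not gain, Lemma~\ref{greedy} yields two facts.
\begin{itemize}
\item[(P1)] If $Q$ meets $S_t$, then $T_Q^t\supseteq T_{Q\cup\{u_t\}}^{t-1}$.
\item[(P2)] If block $t$ is $C$-private and $v\in Q\cap S_t$, then $T_Q^t\supseteq\Delta_{u_tv}$.
\end{itemize}

Let $D=D_\loc(k,S)<\infty$ and $T=T_d^D$. Suppose that $\Delta_{sd}\not\subseteq T$. Let $\mathcal B=\{v\notin C:\Delta_{vd}\subseteq T\}$, and let $\mathcal A$ consist of the remaining nodes outside $C$. Then $s\in\mathcal A$ and $d\in\mathcal B$. Since $\Delta_{ud}\subseteq\Delta_{uv}+\Delta_{vd}$,
\begin{equation}\label{sep}
\Delta_{uv}\not\subseteq T\quad\text{if $u$ and $v$ are on different sides.}
\end{equation}

We build a cut backwards from $Q_D=\{d\}$, maintaining
\begin{equation}\label{chain}
T_{Q_{t-1}}^{t-1}\subseteq T_{Q_t}^t\subseteq T .
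\end{equation}
For $t=D,\dots,1$, use the first of the following rules that applies.
\begin{enumerate}
\item If $Q_t$ gains in block $t$, put $t$ in $E$ and set $Q_{t-1}=Q_t$.
\item If $Q_t$ meets $S_t$, set $Q_{t-1}=Q_t\cup\{u_t\}$.
\item Otherwise set $Q_{t-1}=Q_t$.
\end{enumerate}
Rules 1 and 3 clearly preserve \eqref{chain}, and rule 2 does so by (P1). When rule 2 is used, (P2) and \eqref{sep} exclude a crossing reception in $Q_t$. So we obtain a cut.

The dimension along the chain \eqref{chain} rises by at least $\ell$ at each block of $E$. Hence $\ell|E|\le\dim T<\eta k$, that is, $2|E|<k$. But Lemma~\ref{cut}, applied to the genie-aided code, gives $k\le2|E|$. This contradiction shows that $\Delta_{sd}\subseteq T$. The destination knows $\sigma_d$, so it knows $W_C$ at time $D$, for every $C$.

\emph{Converse.} Put $b=n-z-a$, and name the relays $f_1,\dots,f_z$, $v_1,\dots,v_a$ and $y_1,\dots,y_b$. The initial list activates $s\to f_i$ for $2\le i\le z$, then $v_j\to s$ for all $j$, and finally $s\to f_1$. For each $j$, form the sequences $S^C$ of Lemma~\ref{split} with $y_0=v_j$. Let $G_3$ consist of the initial links and the links that the lemma requires. It is acyclic.

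On each of these sequences a genie proceeds as follows. Relay $v_j$ draws a uniform key $\kappa_0$ of $k$ blocks, and sends it both to $s$ and along the spine. The source sends independent uniform keys $\kappa_i$ to $f_i$ for $i\ge2$. It sends $f_1$ the value $\kappa_1$ that makes $\kappa_0\oplus\dots\oplus\kappa_z=W$. Each $\kappa_i$ with $i\ge1$ continues through $c_i$ to $d$. The $z+1$ shares are seen by disjoint sets of relays, so $D_\loc(k,S^C)<\infty$.

After the initial list, the view of $v_j$ is $R_{v_j}$. Any secure causal code with finite delay on all these sequences therefore satisfies
\begin{align*}
a\binom bz m&\stackrel{(a)}{\le}\sum_{j=1}^aI(\Omega;R_{v_j})\\
&\stackrel{(b)}{\le}I(\Omega;R_{v_1},\dots,R_{v_a})\stackrel{(c)}{\le}kN.
\end{align*}
Here $(a)$ is Lemma~\ref{split}, and $(b)$ uses the independence of the $R_{v_j}$. For $(c)$, note that apart from the $kN$ bits received by $f_1$, the variable $\Omega$ is a function of $(W,R_s,R_{f_1},\dots,R_{f_z})$. Taking $a=\lfloor n/2\rfloor$ gives the order $n^{z+1}$ for fixed $z$.
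\end{proof}

\section{On the Price of One-Block Delayed CSI Set-up}
A one-block delayed code is also a zero-block delayed code, so all our lower bounds apply to it. We now give upper bounds.

\begin{theorem}\label{delayed}
\begin{enumerate}
\item On point-to-point networks, the upper bounds of Theorems~\ref{main} and~\ref{local} are achieved with one-block delayed CSI.
\item For every network and every $k$, there is a one-block delayed local-key code of expansion at most $10n^2K$ that, on every $S$, is secure and has delay at most $D_\loc(k+(n+1)^2,S)$.
\item In the two-relay network, no one-block delayed code, whatever its expansion, is secure with delay at most $D_\src(1,S)$ on every $S$.
\end{enumerate}
\end{theorem}

The offset in part 2 depends neither on $k$ nor on the state sequence, and part 3 shows that it cannot be dropped altogether. For two relays with a noiseless second hop, Theorem~2 of~\cite{bk} gives a sharper guarantee than part 2.

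\begin{proof}
\emph{Part 1.} The transmitter acts as if $S_t=L_t$. If this guess is wrong, nobody receives the block, and all nodes leave their spaces unchanged.

\emph{Part 2.} We modify Algorithm~\ref{alg2}. Tokens are forwarded as before, since their choice does not use $S_t$. They are created differently.

For each ordered pair $(u,v)$ of distinct nodes outside $C$, every block sent by $u$ carries a fresh uniform \emph{pad} in $\F^\ell$ and the current \emph{correction} for $v$, which is initially zero. Suppose that the block turns out to be $C$-private and heard by $v$, and let $p$ be its pad. Then $u$ chooses $g_1,\dots,g_\ell$ against the spaces $\{g:g(\sigma_u-\sigma_v)\in T_Q^{t-1}\}$, and replaces the correction by
\[
p+(g_1(\sigma_u),\dots,g_\ell(\sigma_u)).
\]
We say that the tokens $g_i(\sigma_u-\sigma_v)$ are \emph{created} in this block. The next $C$-private block from $u$ that $v$ hears carries this correction. At that time $v$ subtracts $p$ and adds these tokens to $T_v$.

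For each pair, introduce a fictitious node $[uv]$ whose space is spanned by all tokens created so far for $(u,v)$. In all choices, $Q$ now ranges over the sets of real and fictitious nodes. Lemma~\ref{greedy} applies if $q\ge2^{(n+2)^2}$.

Each coalition needs $\ell(2\eta+1)\le5\eta^2$ symbols per block, as $\eta\ge2$. The expansion is thus at most $5\eta^2\binom nz\le10n^2K$.

Besides token values, $C$ now sees pads and corrections in its own instance. The pads that it sees are never used. Each new correction is masked by its own pad, which $C$ did not hear, and is then repeated unchanged. These extra observations are independent of the $\sigma_v$, the shares and the other instances. Hence the code remains secure.

Property (P1) still holds. In place of (P2), we have the following whenever block $t$ is $C$-private and $v\in S_t$.
\begin{itemize}
\item[(P3)] If $[u_tv]\in Q$ and $Q$ does not gain, then $T_Q^t\supseteq\Delta_{u_tv}$.
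\item[(P4)] $T_v^t\supseteq T_{[u_tv]}^{t-1}$.
\end{itemize}

Let $D=D_\loc(k+(n+1)^2,S)<\infty$, and suppose that $\Delta_{sd}\not\subseteq T=T_d^D$. Define the sides and the sets $Q_t$ as in the proof of Theorem~\ref{local}, with one more rule placed between rules 1 and 2. If some $v\in Q_t$ has a crossing reception in block $t$, pick one such $v$, put $t$ in $E$, and set $Q_{t-1}=Q_t\cup\{[u_tv]\}$.

The new rule preserves \eqref{chain} by (P4). When it is used, $Q_t$ does not gain, so (P3) and \eqref{sep} show that $[u_tv]\notin Q_t$. It is therefore used at most once for each ordered pair of nodes on different sides. The number of such pairs is $2|\mathcal A||\mathcal B|\le(n+1)^2/2$. As before, rule 1 is used fewer than $k/2$ times.

The real nodes of the sets $Q_t$, together with $E$, thus form a cut with $2|E|<k+(n+1)^2$. This contradicts Lemma~\ref{cut}. Hence $d$ knows every share at time $D$.

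\emph{Part 3.} Keep the second hop on. Let the first source block be heard only by relay 1, the second only by relay 2, and the later ones by nobody. Then $D_\src(1,S)<\infty$. With one-block delayed CSI, the source sends the same two blocks as it would if relay 1 were to hear the second one too. Secrecy on that sequence makes the pair independent of $W$, so on $S$ the destination never decodes.
\end{proof}

\section{Conclusion}
With keys generated at the source and zero-block delayed CSI, the worst-case bandwidth expansion needed to meet the genie-aided secrecy delay is exactly $\binom{n-1}{z}$. Thus one additive share per coalition is an optimal strategy in the worst case. The equality of the two delays, which always holds with two relays, extends to all networks only when $z=n-1$. With local keys, the worst-case price is $\Theta(n^{z+1})$ for fixed $z$.

Our bounds leave polynomial gaps for two-hop networks and for local keys when $z$ grows with $n$, and for broadcast channels with one-block delayed CSI. It also remains open whether the price stays exponential when the genie must withstand much larger coalitions than the causal code.

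\begin{thebibliography}{99}
\bibitem{hkm} B. Haeupler, M. Kim, and M. M\'edard, ``Optimality of network coding in packet networks,'' arXiv:1102.3569, 2011.
\bibitem{bk} Y. O. Basciftci and C. E. Koksal, ``Delay optimal secrecy in two-relay network,'' arXiv:1410.4896, 2014.
\bibitem{hhlk} W. Huang, T. Ho, M. Langberg, and J. Kliewer, ``Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{cy} N. Cai and R. W. Yeung, ``Secure network coding,'' in \emph{Proc. IEEE ISIT}, 2002.
\bibitem{chk} T. Cui, T. Ho, and J. Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{czap} L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, ``Secret communication over broadcast erasure channels with state-feedback,'' arXiv:1408.1800, 2014.
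\bibitem{pcf} A. Papadopoulos, L. Czap, and C. Fragouli, ``Secret message capacity of a line network,'' arXiv:1407.1922, 2014.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol. 47, 2000.
\bibitem{ddwy} D. Dolev, C. Dwork, O. Waarts, and M. Yung, ``Perfectly secure message transmission,'' \emph{J. ACM}, vol. 40, 1993.
\bibitem{drty} I. Damg{\aa}rd, D. Ravi, D. Tschudi, and S. Yakoubov, ``Secure communication in dynamic incomplete networks,'' in \emph{Proc. ITC}, 2023.
\bibitem{drrty} I. Damg{\aa}rd, D. Ravi, L. Roy, D. Tschudi, and S. Yakoubov, ``Efficient secure communication over dynamic incomplete networks with minimal connectivity,'' in \emph{Proc. TCC}, 2024.
\bibitem{ct} L. Csirmaz and G. Tardos, ``On-line secret sharing,'' \emph{Des. Codes Cryptogr.}, vol. 63, 2012.
\bibitem{kny} I. Komargodski, M. Naor, and E. Yogev, ``How to share a secret, infinitely,'' in \emph{Proc. TCC}, 2016.
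\bibitem{mazor} N. Mazor, ``A lower bound on the share size in evolving secret sharing,'' in \emph{Proc. ITC}, 2023.
\bibitem{csirmaz} L. Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology}, vol. 10, 1997.
\bibitem{isn} M. Ito, A. Saito, and T. Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987.
\bibitem{jaggi} S. Jaggi \emph{et al.}, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{ssm} J. K. Sundararajan, D. Shah, and M. M\'edard, ``ARQ for network coding,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{ando} Y. Ando, E. Chen, G. Kato, T. Tsurumaru, D. Zhang, and D. Zvada, ``Key relay and secure network coding: One-shot equivalence and separation on undirected networks,'' arXiv:2611.16776, 2026.
\bibitem{ow} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Labs Tech. J.}, vol. 63, 1984.
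\bibitem{maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\end{thebibliography}
\end{document}
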